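\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round,authoryear]{natbib}
\usepackage[hidelinks]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newcommand{\eps}{\varepsilon}
\newcommand{\HH}{\mathcal H}
\newcommand{\one}{\mathbf 1}
\title{Sharp Safety--Performance Frontiers for Data-Driven Posted Pricing}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
A seller who prices from past valuations may want to keep a regret guarantee against Kolmogorov shifts while limiting regret under the larger family of Wasserstein shifts. \citet{Feng2026} found the best tradeoff on a H\"older class up to constant factors. We determine it up to a factor $1+o(1)$ as the radius $\eps$ tends to zero, uniformly over all eligible safety budgets. The answer consists of two explicit curves, which give the leading constants in all three rate regimes and the shape of both transitions. If $\bar r$ is the largest optimal revenue in the class, the unconstrained Wasserstein minimax regret is asymptotic to $\sqrt{2\bar r\eps}$. The frontier reaches this value with a kink at the budget $\beta_\star\sqrt{\bar r\eps}$, where $\beta_\star\approx0.3807$ does not depend on the H\"older parameters. The formulas also hold for many noncomparable pairs of radii. As a by-product, we prove a strict adaptation gap for densities bounded by two, a case previously left open.
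\end{abstract}

\section{Introduction}\label{sec:intro}

Discounting an empirically optimal price protects a seller against customers whose valuations have drifted slightly downward. It also wastes revenue when no such drift occurs. A seller who caps that waste needs to know how much protection the cap allows, and at what point a looser cap stops helping. Convergence rates answer neither question precisely, because they cannot distinguish a budget from twice that budget.

We answer both questions in the model of \citet{Feng2026}. One policy is evaluated twice: when every historical law is within Kolmogorov distance $\eps$ of the future law, and when every historical law is within one-Wasserstein distance $\eps$ of it. The frontier $G_E(b)$ is the least Wasserstein regret compatible with Kolmogorov regret at most $b$. The index $E$ records whether historical laws must belong to the class of future laws. For future laws satisfying $\mu(I)\le5|I|^\alpha$ on all intervals, with $0<\alpha<1$, Theorem~1 of that paper states that
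\begin{equation}\label{eq:old}
G_E(b)\asymp_\alpha\max\Bigl\{\sqrt\eps,\ \min\bigl\{\eps^{\alpha/(1+\alpha)},\,\eps/b\bigr\}\Bigr\},\qquad b\ge2\eps.
\end{equation}
Its arguments place the coefficient of $\eps/b$ between $11/160$ and $1/2$, and that of $\sqrt\eps$ between $61/1040$ and $\sqrt2$. They locate the two transitions only in order of magnitude. We know of no sharper result for this frontier.

The heterogeneous sampling framework, the square-root Wasserstein rate, and the use of one-sided Lipschitz continuity of revenue in that framework are due to \citet{Besbes2025}. Minimizing one risk under a cap on another goes back to \citet{HodgesLehmann1952}; see also \citet{BrownLow1996}. \citet{BergemannSchlag2011} study randomized minimax-regret pricing near a reference law. For worst-case \emph{revenue} over a Wasserstein ball, \citet{LiLuYe2019} and \citet{ChenHuWang2024} find the optimal mechanism: a log-uniform price on a superlevel set of the reference revenue curve (see also \citealp{MaLongLu2026}). That rule is one ingredient of our policy. Regret is harder to control than revenue because the benchmark moves with the future law, and the safety constraint leads us to a nonuniform rule.

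\subsection{Main results and implications}

Theorem~\ref{thm:main} replaces \eqref{eq:old} by an asymptotic equality, uniform over $b\ge2\eps$, and allows any H\"older constant $M\ge2$ in place of $5$. Let $\bar r$ and $\bar p$ be the revenue and price ceilings of the class, given explicitly in Section~\ref{sec:frontier}. Away from the transitions, the theorem says that
\begin{equation}\label{eq:three}
G_E(b)\sim
\begin{cases}
\bar p\,M^{1/(1+\alpha)}\Bigl(\dfrac{1+\alpha}{2\alpha}\,\eps\Bigr)^{\alpha/(1+\alpha)},&2\eps\le b\ll\eps^{1/(1+\alpha)},\\[8pt]
\dfrac{\bar r\eps}{2b},&\eps^{1/(1+\alpha)}\ll b\ll\sqrt\eps,\\[8pt]
\sqrt{2\bar r\eps},&b\ge\beta_\star\sqrt{\bar r\eps}.
\end{cases}
\end{equation}
It also gives both transition curves. In particular, requiring historical laws to lie in the class has no first-order effect at any eligible budget.

Theorem~\ref{thm:access} shows that $\beta_\star\sqrt{\bar r\eps}$ is the threshold at which safety ceases to have a first-order cost. Two further results come from the same proof. The bounded-density adaptation gap, previously known for ceilings $B>17/8$, holds for all $B\ge2$. The frontier formula also survives when the Kolmogorov radius is far smaller, or polynomially larger, than the Wasserstein radius.

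Section~\ref{sec:model} fixes notation, and Section~\ref{sec:frontier} states the two theorems. Sections~\ref{sec:density} and~\ref{sec:unequal} treat bounded densities and unequal radii. The appendices contain the proofs.

\section{Model and Performance Criteria}\label{sec:model}

\subsection{Prices, distances, and experiments}

Write $\mathcal P$ for the set of probability laws on $[0,1]$ and $F_\mu$ for the distribution function of $\mu$ on $\mathbb R$. Revenue, optimal revenue, and the regret of a price law $q$ are
\[
r_\mu(p)=p\,\mu([p,1]),\qquad r_\mu^\star=\max_{p\in[0,1]}r_\mu(p),\qquad \ell_\mu(q)=r_\mu^\star-\int r_\mu\,dq.
\]
We write $\ell_\mu(p)$ for a deterministic price. The distances are $d_K(\mu,\nu)=\|F_\mu-F_\nu\|_\infty$ and $d_W(\mu,\nu)=\|F_\mu-F_\nu\|_1$. The future law belongs to
\[
\HH=\HH_{\alpha,M}=\{\mu\in\mathcal P:\ \mu(I)\le M|I|^\alpha\text{ for every interval }I\},
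\]
where $0<\alpha<1$ and $M\ge2$ are fixed.

The seller sees independent valuations $X_i\sim\nu_i$, $1\le i\le n$. An environment $(\mu,\nu_1,\dots,\nu_n)$ with $\mu\in\HH$ is $W$-admissible if $d_W(\nu_i,\mu)\le\eps$ for all $i$. It is $K$-admissible if $d_K(\nu_i,\mu)\le\eps_K$ for all $i$. Until Section~\ref{sec:unequal}, $\eps_K=\eps$. Experiment $F$ imposes nothing further, and experiment $A$ also requires $\nu_i\in\HH$.

\subsection{Risks, frontier, and oracle benchmark}

A policy $\pi=(\pi_n)$ is a sequence of measurable kernels from samples to prices. It may depend on the class, the radii, and the budget. For $d\in\{K,W\}$ and $E\in\{F,A\}$, let
\[
R_d^E(\pi)=\limsup_{n\to\infty}\ \sup\ \mathbb E\,\ell_\mu\bigl(\pi_n(\cdot\mid X_1,\dots,X_n)\bigr),
\]
where the supremum is over the $d$-admissible environments of experiment $E$. Define
\[
G_E(b)=\inf_{\pi:\,R_K^E(\pi)\le b}R_W^E(\pi),\qquad
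W_E^\star=\inf_\pi R_W^E(\pi),\qquad
b_E^W=\inf_{\pi:\,R_W^E(\pi)=W_E^\star}R_K^E(\pi).
\]
These quantities are formed at fixed radii, and only then does $\eps$ tend to zero. The symbol $\sim$ means that a ratio tends to one.

\section{The Sharp H\"older Frontier and Wasserstein-Oracle Access}\label{sec:frontier}

\subsection{The Leading Term at Every Budget}

Put
\[
T(z)=M(1-z)^\alpha,\qquad \bar r=1-M^{-1/\alpha},\qquad
\underline r=\frac{\alpha}{1+\alpha}\bigl((1+\alpha)M\bigr)^{-1/\alpha},
\]
and let $\bar p\in(\bar r,1)$ solve $\bar p\,T(\bar p)=\underline r$. Optimal revenues in $\HH$ lie in $[\underline r,\bar r]$, and optimal prices are at most $\bar p$. The price and mass scales set by regularity are
\[
h=(\eps/M)^{1/(1+\alpha)},\qquad m=Mh^\alpha=\eps/h.
\]

The first curve describes budgets well below $\sqrt\eps$. With $J(w)=\int_0^w\min\{y,1-y\}^\alpha\,dy$, define for $t,x\ge0$
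\begin{equation}\label{eq:psi}
\psi(t)=\min_{k>0}\Bigl\{k+k^{-\alpha}J\bigl((1-\sqrt{2kt})_+\bigr)\Bigr\},\qquad
\Gamma(x)=\max_{\bar r\le z\le\bar p}z\,\psi\Bigl(\frac{x}{T(z)}\Bigr).
\end{equation}

The second describes budgets well above $h$ and involves neither $\alpha$ nor $M$. For $c\ge1$ let
\begin{equation}\label{eq:chi}
\chi(c)=\max_{x\ge0}\Bigl\{\frac x2+\frac{3}{8(c+x)}-\frac{cx^2}{2}-\frac{x^3}{3}\Bigr\}.
\end{equation}
This function decreases strictly to zero, and $c+\chi(c)=\sqrt2$ has a unique root $c_\star\approx1.0335$ (Lemma~\ref{lem:profiles}). Set $\beta_\star=\chi(c_\star)\approx0.3807$ and
\begin{equation}\label{eq:g}
g(\beta)=\begin{cases}\beta+\chi^{-1}(\beta),&0<\beta\le\beta_\star,\\ \sqrt2,&\beta_\star\le\beta\le\infty.\end{cases}
\end{equation}

\begin{theorem}[Sharp H\"older frontier]\label{thm:main}
Fix $0<\alpha<1$ and $M\ge2$. Let $b_\circ=(h\sqrt\eps)^{1/2}$ and
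\[
\Psi(\eps,b)=\begin{cases}m\,\Gamma(b/h),&b\le b_\circ,\\[2pt] \sqrt{\bar r\eps}\;g\bigl(b/\sqrt{\bar r\eps}\bigr),&b>b_\circ.\end{cases}
\]
Then, for $E=F$ and $E=A$,
\[
\lim_{\eps\downarrow0}\ \sup_{b\ge2\eps}\ \Bigl|\frac{G_E(b)}{\Psi(\eps,b)}-1\Bigr|=0.
\]
\end{theorem}

Both branches are asymptotic to $\bar r\eps/(2b)$ when $h\ll b\ll\sqrt\eps$, so any cutoff in that range could replace $b_\circ$. Formula \eqref{eq:three} follows from the endpoint values in Lemma~\ref{lem:profiles}.

For small budgets, the seller first checks whether the data are compatible with a Kolmogorov shift. If so, the policy posts an empirically optimal price with some probability and otherwise applies a uniform random discount. The matching future law moves a H\"older cusp of mass from just above that price to just below it. The maximization in $\Gamma$ balances two effects. A higher price makes each lost sale more costly, but it has fewer buyers, so discounting is cheaper.

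At budgets of order $\sqrt\eps$, nature can also raise the benchmark by a first-order amount. We use logarithmic prices, in which revenue curves are one-sided Lipschitz and $d_W$ is exactly their $L^1$ distance. Below $\beta_\star$, the hardest historical curve is a single peak beside a long plateau. A future either damages the top of the peak, or damages the whole peak and builds a new one somewhere on the plateau. The lower bound thus uses many futures at once. The main work is to show that no other historical curve is harder (Lemma~\ref{lem:upper}).

\subsection{The Threshold for Wasserstein-Oracle Access}

The curve $g$ has a kink: it is constant beyond $\beta_\star$, while $g(\beta)\ge\sqrt2+(\beta_\star-\beta)$ below it.

\begin{theorem}[Oracle value and access threshold]\label{thm:access}
In the setting of Theorem~\ref{thm:main}, $W_E^\star\sim\sqrt{2\bar r\eps}$. For any budget schedule $b=b(\eps)\ge2\eps$,
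\[
G_E(b)\sim W_E^\star\quad\Longleftrightarrow\quad\liminf_{\eps\downarrow0}\frac{b}{\sqrt{\bar r\eps}}\ge\beta_\star.
\]
In particular, $b_E^W\ge(\beta_\star-o(1))\sqrt{\bar r\eps}$.
\end{theorem}

For $M=5$, the last bound raises the lower coefficient of $\sqrt\eps$ in \citet[Theorem~2]{Feng2026} from about $0.037$ to more than $0.34$. The equivalence concerns first-order optimality. We do not determine the leading constant of $b_E^W$, which requires exact equality with $W_E^\star$ at each radius.

\section{The Adaptation Cost Under Bounded Density}\label{sec:density}

Our square-root upper bound remains valid at $\alpha=1$, where $\HH_{1,B}$ is the class $\mathcal D_B$ of laws with density at most $B$. On this class, \citet[Lemma~9]{Feng2026} proves that, for fixed $B\ge2$ and $L\ge2$ and either experiment,
\begin{equation}\label{eq:feng}
\liminf_{\eps\downarrow0}\frac{G_E(L\eps)}{\sqrt\eps}\ge C_B:=\frac{\sqrt B}{2}\Bigl(1+\sqrt{1-B^{-2}}\Bigr).
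\end{equation}
That paper separates this from $W_E^\star$ for $B>17/8$ and leaves $\mathcal D_2$ open. The next result is the only one here that relies on an external theorem.

\begin{proposition}[Strict gap for all $B\ge2$]\label{prop:density}
On $\mathcal D_B$, for fixed $B,L\ge2$ and either experiment,
\[
\limsup_{\eps\downarrow0}\frac{W_E^\star}{\sqrt\eps}\le\sqrt{2(1-1/B)},\qquad
\liminf_{\eps\downarrow0}\frac{G_E(L\eps)-W_E^\star}{\sqrt\eps}\ge C_B-\sqrt{2(1-1/B)}>0.
\]
\end{proposition}

At $B=2$, the oracle coefficient is at most $1$ and the constrained coefficient exceeds $1.319$.

\section{Robustness to Noncomparable Radii}\label{sec:unequal}

\citet[Proposition~2]{Feng2026} shows that the rates \eqref{eq:old} persist when $\eps_K\asymp\eps$. In fact the leading term persists, and over a much wider range.

\begin{proposition}[Unequal radii]\label{prop:unequal}
Fix $0<\alpha<1$, $M\ge2$, and $E\in\{F,A\}$. Then $G_E(b)\sim\Psi(\eps,b)$ along every sequence $(\eps,\eps_K,b)$ such that
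\begin{equation}\label{eq:seq}
\eps\to0,\qquad b>0,\qquad 0\le2\eps_K\le b,\qquad \eps_K=o(b+h).
\end{equation}
\end{proposition}

For example, the last condition holds at every budget if $\eps_K=o(\eps^{1/(1+\alpha)})$.

\section*{Conclusion}

On H\"older classes, the first-order cost of a Kolmogorov guarantee is now known at every eligible budget. The H\"older exponent shapes the frontier only for budgets of order $h$ or less. Above that scale, the class enters through its revenue ceiling alone, and the cost disappears at the budget $\beta_\star\sqrt{\bar r\eps}$. The constant for exact oracle access and the sharp finite-sample frontier remain open.

\appendix

\section{Statistical Reductions and the Two Curves}\label{app:prelim}

Throughout the appendices, limits are taken along a sequence satisfying \eqref{eq:seq}, and
\[
\eps'=\eps+\eps^2,\qquad\delta=\eps_K+\eps,\qquad b'=b-2\eps_K.
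\]
Lemmas~\ref{lem:revenue}, \ref{lem:reduction}, and~\ref{lem:population} also hold for $\alpha=1$, with the same proofs.

\begin{lemma}[Revenue comparisons]\label{lem:revenue}
The function $zT(z)$ decreases strictly from $\bar r$ to $0$ on $[\bar r,1]$, and $\underline r\le r_\mu^\star\le\bar r$ for $\mu\in\HH$. For all $\mu,\rho\in\mathcal P$ and $y\ge0$,
\begin{gather}
r_\mu(p\,\mathrm e^{-y})\ge r_\mu(p)-r_\mu^\star y,\qquad
\int_0^\infty|r_\mu(\mathrm e^{-x})-r_\rho(\mathrm e^{-x})|\,dx=d_W(\mu,\rho),\label{eq:log}\\
|\ell_\mu(q)-\ell_\rho(q)|\le2d_K(\mu,\rho),\qquad |r_\mu^\star-r_\rho^\star|\le\sqrt{2d_W(\mu,\rho)}.\label{eq:compare}
\end{gather}
\end{lemma}
\begin{proof}
We have $T(\bar r)=1$, and $zT(z)$ decreases strictly for $z\ge1/(1+\alpha)$. Also $\bar r\ge1/(1+\alpha)$, since $M^{1/\alpha}\ge2^{1/\alpha}\ge1+1/\alpha$. The bounds on $r_\mu^\star$ follow by multiplying $1-Mp^\alpha\le\mu([p,1])\le\min\{1,T(p)\}$ by $p$ and maximizing.

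Monotonicity of demand gives $r_\mu(p\,\mathrm e^{-y})\ge\mathrm e^{-y}r_\mu(p)$, and the substitution $p=\mathrm e^{-x}$ gives the integral identity. The first bound in \eqref{eq:compare} holds because $|r_\mu-r_\rho|\le d_K(\mu,\rho)$. Finally, suppose $r_\mu^\star-r_\rho^\star=\Delta>0$ and $\mathrm e^{-x_0}$ is optimal for $\mu$. The integrand in \eqref{eq:log} is at least $\Delta-y$ at $x_0+y$, so $d_W(\mu,\rho)\ge\Delta^2/2$.
\end{proof}

The next lemma is a two-risk version of the population reduction of \citet{Besbes2025}. Rounding the data avoids any measurable-selection issue.

\begin{lemma}[From population rules to policies]\label{lem:reduction}
Suppose each $\rho\in\mathcal P$ has a price law $q_\rho$ such that
\begin{enumerate}
\item[(i)] $\ell_\rho(q_\rho)\le b'$ if $d_K(\rho,\nu)\le\delta$ for some $\nu\in\HH$;
\item[(ii)] $\ell_\mu(q_\rho)\le W_0$ for every $\mu\in\HH$ with $d_W(\mu,\rho)\le\eps'$.
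\end{enumerate}
Then $G_E(b)\le W_0$ in both experiments.
\end{lemma}
\begin{proof}
Round each observation down to a multiple of $1/N$, where $N=\lceil n^{1/4}\rceil$. Let $\rho_n$ be the rounded empirical law, and use $q_{\rho_n}$. This is a measurable policy because $\rho_n$ takes finitely many values. Put $\bar\nu_n=n^{-1}\sum_i\nu_i$ and
\[
\xi_n=\max_{1\le j\le N}\bigl|\rho_n([j/N,1])-\bar\nu_n([j/N,1])\bigr|.
\]
Each difference has mean zero and variance at most $1/(4n)$. Hence $\mathbb E\xi_n\le N/(2\sqrt n)\to0$, uniformly over environments.

In a $K$-admissible environment, convexity of $d_K$ and regularity of $\mu$ give $d_K(\rho_n,\mu)\le\eps_K+\xi_n+MN^{-\alpha}$. Thus (i) applies with probability tending uniformly to one. Since regret is at most one, \eqref{eq:compare} yields $R_K^E\le b'+2\eps_K=b$. In a $W$-admissible environment, $d_W(\rho_n,\mu)\le\eps+\xi_n+1/N$, and (ii) likewise yields $R_W^E\le W_0$.
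\end{proof}

For lower bounds we use the standard common-history argument, as does \citet{Feng2026}.

\begin{lemma}[Common history]\label{lem:history}
Let $\mu_0,\dots,\mu_N\in\HH$ satisfy $d_W(\mu_j,\mu_0)\le\eps$, and let $\theta_j\ge0$ with $\theta=\sum_{j\ge1}\theta_j>0$. If $\sum_{j\ge0}\theta_j\ell_{\mu_j}(p)\ge Q$ for all $p$, then $\theta G_E(b)+\theta_0b\ge Q$ in both experiments.
\end{lemma}
\begin{proof}
The history $\mu_0^{\otimes n}$ is $K$-admissible for $\mu_0$ and $W$-admissible for every $\mu_j$. Integrate the inequality against the price law that a policy produces under this history. Taking upper limits in $n$ gives $\theta R_W^E+\theta_0R_K^E\ge Q$.
\end{proof}

\begin{lemma}[Properties of the two curves]\label{lem:profiles}\leavevmode
\begin{enumerate}
\item[(a)] The functions $\psi$ and $\Gamma$ are positive, continuous, and nonincreasing on $[0,\infty)$, while $t\psi(t)$ and $x\Gamma(x)$ are nondecreasing. Moreover,
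\[
\Gamma(0)=\bar p\Bigl(\frac{1+\alpha}{2\alpha}\Bigr)^{\alpha/(1+\alpha)},\qquad
\lim_{t\to\infty}t\psi(t)=\frac12,\qquad\lim_{x\to\infty}x\Gamma(x)=\frac{\bar r}2.
\]
\item[(b)] Every maximizer in \eqref{eq:chi} satisfies $0<x(c+x)<1/2$. The function $\chi$ is strictly decreasing and $\frac12$-Lipschitz, with $\frac38\le c\chi(c)\le\frac12$ and $c\chi(c)\to\frac12$ as $c\to\infty$. The root $c_\star>1$ exists and is unique. The function $g$ is continuous, $g(\beta)\ge\sqrt2+(\beta_\star-\beta)_+$, and $\beta g(\beta)\to\frac12$ as $\beta\downarrow0$.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) The objective defining $\psi$ is positive, continuous in $k$, and nonincreasing in $t$. It diverges as $k\to0$ or $k\to\infty$, so the minimum is attained. Write $w=(1-\sqrt{2kt})_+$. For $\lambda\ge1$, replacing $(k,\lambda t)$ by $(\lambda k,t)$ preserves $w$, so $\psi(t)\le\lambda\psi(\lambda t)$. This gives monotonicity of $t\psi(t)$ and continuity for $t>0$.

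Now let $k$ be a minimizer, so that $k\le\psi(t)$. As $t\to0$, we have $w\to1$ and $\psi(t)\ge\psi(0)J(w)/J(1)$, which gives continuity at zero. For $t>0$, the choice $1/(2t)$ shows that $\psi(t)\le1/(2t)$. Hence $J(w)\le(2t)^{-1-\alpha}$, so $w\to0$ as $t\to\infty$. Since $2kt\ge(1-w)^2$, it follows that $t\psi(t)\to1/2$. The statements about $\Gamma$ follow from these facts, Lemma~\ref{lem:revenue}, and minimization at $t=0$ with $J(1)=2^{-\alpha}/(1+\alpha)$.

(b) The $x$-derivative of the objective in \eqref{eq:chi} is $\frac12-\frac38(c+x)^{-2}-x(c+x)$. It is positive at zero and negative when $x(c+x)\ge1/2$. For $0\le x\le1/2$, the $c$-derivative lies in $[-1/2,0)$. This proves the monotonicity and Lipschitz claims. The bound $x/2-cx^2/2\le1/(8c)$ and the choices $x=0$ and $x=1/(2c)$ give the claims about $c\chi(c)$. Using $1/(1+x)\le1-x+x^2$, we get
\[
\chi(1)\le\max_x\frac{3+x-x^2}{8}=\frac{13}{32}<\sqrt2-1.
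\]
As $c+\chi(c)$ increases strictly to infinity, $c_\star>1$ exists and is unique. The claims about $g$ follow, using $\chi^{-1}(\beta)-c_\star\ge2(\beta_\star-\beta)$ for $\beta\le\beta_\star$.
\end{proof}

\section{Proof of the Frontier at the Square-Root Scale}\label{app:root}

Call $f:\mathbb R\to\mathbb R$ a \emph{profile} if it is right-continuous, tends to zero at $\pm\infty$, and $f(s)+s$ is nondecreasing. A profile is bounded and upper semicontinuous, so it attains its supremum when that is positive. By \eqref{eq:log}, rescaled revenue curves are profiles, with larger $s$ meaning a lower price. Unmarked integrals are over $s\in\mathbb R$.

\subsection{A safe rule for an arbitrary historical profile}

\begin{lemma}[Upper bound for profiles]\label{lem:upper}
Let $c\ge c_\star$, $\beta=\chi(c)$, and $\eta>0$. For every profile $f_0$ with $\sup f_0>\sqrt2$, there is a probability density $q$, vanishing off $\{f_0>0\}$, such that
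\[
\sup f_0-\int f_0q\le\beta+\eta,\qquad \sup f-\int fq\le c+\beta+\eta
\]
for every profile $f$ with $\|f-f_0\|_1\le1$.
\end{lemma}
\begin{proof}
Translate so that $f_0$ is maximal at $0$. For a depth $\gamma\in[0,\sqrt2]$, define
\[
\lambda_\gamma=f_0(0)-\gamma>0,\quad\phi=f_0-\lambda_\gamma,\quad\Omega=\{\phi>0\},\quad I=[0,\gamma),\quad\Lambda(s)=(\gamma-s)\one_I(s).
\]
The set $\Omega$ is bounded and contains $I$, and $\Lambda\le\phi_+\le\gamma$. Put
\[
e=\phi_+-\Lambda,\qquad Y=\int\phi_+,\qquad Z=2\int_Ie+\int_{I^c}e.
\]
Both $Y$ and $Z$ are continuous in $\gamma$. Since $0\le\int_Ie\le\gamma^2/2$,
\begin{equation}\label{eq:YZ}
0\le Y-\gamma^2/2\le Z\le Y.
\end{equation}

We first drop the requirement that $q$ have mass one. Call a bounded $q\ge0$ vanishing off $\Omega$ \emph{good at depth $\gamma$} if
\begin{equation}\label{eq:good}
\gamma-\int\phi q\le\beta,\qquad f(\sigma)-\lambda_\gamma-\int(f-\lambda_\gamma)q\le c+\beta
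\end{equation}
for all $\sigma\in\mathbb R$ and all profiles $f$ with $\|f-f_0\|_1\le1$. We construct good functions over a range of depths and then mix two of them.

\medskip\noindent\emph{Step 1: a comparison inequality.}
Let $v$ be bounded and compactly supported, possibly signed, with $\int v=1$. Suppose $\int_{-\infty}^sv$ is at most $0$ for $s\le\sigma$ and at most $1$ for all $s$. For a right-continuous nondecreasing $u$, integration by parts gives
\[
\int uv-u(\sigma)=\int\Bigl(\one\{s>\sigma\}-\int_{-\infty}^sv\Bigr)\,du(s)\ge0.
\]
Take $u(s)=f(s)-\lambda_\gamma+s$. If $|v-q|\le k$, then $\int(f-f_0)(v-q)\le k$, and therefore
\begin{equation}\label{eq:key}
f(\sigma)-\lambda_\gamma-\int(f-\lambda_\gamma)q\le k-\sigma+\int(\phi+s)v-\int\phi q.
\end{equation}

\medskip\noindent\emph{Step 2: the flat rule.}
Let $k=1/\sqrt2$, $q=k\one_\Omega$, and $v=k\one_{[\sigma,\sigma+\sqrt2)}$. Since $\int\phi v\le\int\phi q$, the right side of \eqref{eq:key} is at most $\sqrt2\le c+\beta$. Thus this \emph{flat rule} is good whenever
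\begin{equation}\label{eq:flat}
Y\ge\sqrt2(\gamma-\beta).
\end{equation}
We use it for $\gamma\le\beta$. For $\gamma\ge\beta$, put
\[
V=c+\gamma\ge\sqrt2,\qquad a=a(\gamma)=\min\Bigl\{\sqrt2,\ V-\sqrt{(V^2-2-2Z)_+}\Bigr\}.
\]
The function $a$ is continuous, and $1/V\le a\le V$. Since $\beta(c+\beta)\le3/4$, we have $a(\beta)>\beta$. Hence there is a first $\bar\gamma\in(\beta,\sqrt2]$ with $a(\bar\gamma)=\bar\gamma$. In the rest of the construction $\beta<\gamma\le\bar\gamma$, so $\gamma\le a$.

If $2+2Y\ge V^2$, then $Y\ge\sqrt2(V-\sqrt2)$. If $a=\sqrt2$, then $(V-\sqrt2)^2\ge V^2-2-2Z$, so again $Y\ge Z\ge\sqrt2(V-\sqrt2)$. As $V-\sqrt2\ge\gamma-\beta$, condition \eqref{eq:flat} holds in both cases, and we use the flat rule.

\medskip\noindent\emph{Step 3: the shaped rule and its safety.}
In the remaining case, $a<\sqrt2$ and $2+2Y<V^2$. With $\kappa=1/a$, the definition of $a$ and \eqref{eq:YZ} give
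\begin{equation}\label{eq:V}
V=\kappa(1+Z)+a/2.
\end{equation}
Let $y=(\gamma-a/2)_+$, so that $y\le a/2\le\kappa$. Define the \emph{shaped rule} by
\[
q=\bar q+\zeta,\qquad\bar q=\kappa\one_I+\frac\kappa2\one_{\Omega\setminus I},\qquad\zeta(s)=(2s-y)\one_{[0,y)}(s).
\]
Then $q\ge0$. The primitive of $\zeta$ is $-s(y-s)$ on $[0,y]$ and zero elsewhere, and $\int s\zeta=y^3/6$. Since $\phi+s$ is nondecreasing, $\int(\phi+s)\zeta\ge0$. Consequently
\[
\int\phi q\ge Q:=\int\phi\bar q-\frac{y^3}6=\frac{\kappa(\gamma^2+Z)}2-\frac{y^3}6.
\]
We claim that
\begin{equation}\label{eq:safe}
\gamma-Q\le\beta,
\end{equation}
which implies the first inequality of \eqref{eq:good}. Substituting $\kappa Z=c+\gamma-\kappa-a/2$ gives
\[
2(\gamma-Q)=\kappa-c+\frac3{4\kappa}-\kappa\Bigl(\gamma-\frac a2\Bigr)^2+\frac{y^3}3
\le\kappa-c+\frac3{4\kappa}-\kappa y^2+\frac{y^3}3.
\]
The last expression decreases in $y$ on $[0,\kappa]$, and $Z\ge0$ implies $y\ge(\kappa-c)_+$. If $\kappa\ge c$, replace $y$ by $x=\kappa-c$. The result is twice the objective in \eqref{eq:chi}, hence at most $2\beta$. If $1/\sqrt2<\kappa<c$, replace $y$ by zero and use convexity in $\kappa$:
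\[
2(\gamma-Q)\le\max\Bigl\{\frac3{4c},\ \frac{5\sqrt2}4-c\Bigr\}.
\]
The first entry is at most $2\beta$ by Lemma~\ref{lem:profiles}. If $c\ge3\sqrt2/4$, the second entry is at most the first. Otherwise it is at most $2(\sqrt2-c)\le2\beta$. This proves \eqref{eq:safe}.

\medskip\noindent\emph{Step 4: performance of the shaped rule.}
For each $\sigma$ we find $k>0$ and a compactly supported probability density $\bar v$ such that
\begin{enumerate}
\item[(i)] $|\bar v-\bar q|\le k$;
\item[(ii)] $\bar v(s)\le(y-\sigma)_+\one\{s\ge0\}$ for $s<\sigma$;
\item[(iii)] $\mathcal V:=k-\sigma+\int(\Lambda+s)\bar v+\int e\bar v\le V$.
\end{enumerate}
By (i), (ii), and the formula for the primitive of $\zeta$, Step~1 applies to $v=\bar v+\zeta$. The right side of \eqref{eq:key} is then at most $\mathcal V-Q$. By (iii) and \eqref{eq:safe}, this is at most $c+\beta$, as required. In the four cases below, recall that $\Lambda+s$ equals $\gamma$ on $I$ and $s$ elsewhere.

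\smallskip\noindent\emph{Case 1: $\sigma\le-a$ or $\sigma\ge\gamma$.}
Take $k=\kappa$ and $\bar v=\kappa\one_{[\sigma,\sigma+a)}$. Conditions (i) and (ii) are immediate. The interval misses $I$, so $\mathcal V\le\kappa+a/2+\kappa Z=V$.

\smallskip\noindent\emph{Case 2: $y\le\sigma<\gamma$.}
Here $l=\gamma-\sigma\le a/2$. Take $k=\kappa$, and let $\bar v$ equal $2\kappa$ on $[\sigma,\gamma)$ and $\kappa$ on $[\gamma,\gamma+a-2l)$. It has mass one and satisfies (i) and (ii). Since $\int e\bar v\le\kappa Z$,
\[
\mathcal V\le\kappa(1+Z)+l+\frac{(a-2l)^2}{2a}=V-l\Bigl(1-\frac{2l}a\Bigr)\le V.
\]

\smallskip\noindent\emph{Case 3: $(y-\kappa/2)_+\le\sigma<y$.}
Put $x=y-\sigma\in(0,\kappa/2]$ and $k=\kappa-x$. Note that $\gamma-\sigma=a/2+x$. Let $\bar v$ equal $x$ on $[0,\sigma)$ and $(1-x\sigma)/(\gamma-\sigma)$ on $[\sigma,\gamma)$. The second value is at least $x$, because $x\gamma\le1$. It is at most $2\kappa-x$, because
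\[
(2\kappa-x)(a/2+x)=1+x(2\kappa-a/2-x)\ge1.
\]
Thus (i) holds on $I$, and it holds off $I$ because $k\ge\kappa/2$. Condition (ii) holds by construction. Finally,
\[
\mathcal V\le k-\sigma+\gamma+2\kappa\int_Ie\le\kappa+a/2+\kappa Z=V.
\]

\smallskip\noindent\emph{Case 4: $-a<\sigma<(y-\kappa/2)_+$.}
Take $k=\max\{\kappa/2,1/V\}$, so that $0\le\kappa-k\le k$. We modify $v_0=k\one_{[\sigma,\sigma+1/k)}$. If $\sigma\le0$, spread its mass on $I$ uniformly over $I$. The resulting density there is
\[
\min\Bigl\{k,\frac{1-k|\sigma|}\gamma\Bigr\}\ge\min\Bigl\{k,\frac{1-ka}a\Bigr\}=\kappa-k.
\]
If $\sigma>0$, then $v_0=k$ on $[\sigma,\gamma)$, and $v_0$ has mass $1-k(\gamma-\sigma)\ge k\sigma$ to the right of $\gamma$. Remove mass $(\kappa-k)\sigma$ from there and spread it uniformly over $[0,\sigma)$. This respects (ii), because $\kappa-k\le\kappa/2\le y-\sigma$.

In either situation the resulting $\bar v$ satisfies $0\le\bar v\le k$ everywhere and $\bar v\ge\kappa-k$ on $I$, which gives (i). The modification does not increase the integral of $\Lambda+s$. Hence
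\[
\mathcal V\le k+\frac1{2k}+k\int(\Lambda+e)=k(1+Y)+\frac1{2k}.
\]
If $k=1/V$, this is at most $V$ because $2+2Y<V^2$. If $k=\kappa/2$, then $a\le V/2$. Moreover, \eqref{eq:YZ}, \eqref{eq:V}, and $\gamma\le a$ give $\kappa(1+Y)\le V$. Thus $\mathcal V\le V/2+a\le V$.

The four cases cover $\mathbb R$, so the shaped rule is good.

\medskip\noindent\emph{Step 5: normalization.}
We now have a good $q_\gamma$ for each $\gamma\in[0,\bar\gamma]$, with $q_0=0$. We check that the mass is at least one at $\gamma=\bar\gamma$, where $a=\gamma$. The shaped rule has mass at least $\kappa\gamma=1$. If $a=\sqrt2$, the flat rule has mass at least $|I|/\sqrt2=1$.

It remains to consider the flat rule with $a<\sqrt2$ and $2+2Y\ge V^2$. Here \eqref{eq:YZ} gives $V^2-2-2Z\le\gamma^2$, so $\gamma=a\ge V-\gamma=c>1$. Let $s_1\ge\gamma$ be the first positive point at which $\phi\le0$. On $[s_1-\gamma,s_1)\subseteq\Omega$ we have $\phi(s)\le s_1-s$, so $Y\le\gamma|\Omega|-\gamma^2/2$. Together with $2Y\ge(1+\gamma)^2-2$, this gives
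\[
|\Omega|\ge\gamma+1-\frac1{2\gamma}>\sqrt2.
\]
The mass is again at least one.

On a partition of $[0,\bar\gamma]$ with mesh at most $\eta$, choose consecutive depths $\gamma_1<\gamma_2$ whose rules have masses $m_1<1\le m_2$. Choose $\theta\in[0,1]$ so that $q=\theta q_{\gamma_1}+(1-\theta)q_{\gamma_2}$ has mass one. Averaging \eqref{eq:good} gives $\sup f_0-\int f_0q\le\beta+\eta_0$ and $\sup f-\int fq\le c+\beta+\eta_0$, where
\[
\eta_0=\theta\lambda_{\gamma_1}(1-m_1)+(1-\theta)\lambda_{\gamma_2}(1-m_2)=\theta(1-m_1)(\gamma_2-\gamma_1)\le\eta.\qedhere
\]
\end{proof}

\subsection{Matching families of futures}

\begin{lemma}[Lower bound for profiles]\label{lem:lower}
For each $c\ge1$ there is $\theta\in(0,1)$ with the following property. For every $\eta>0$, there are finitely many compactly supported Lipschitz profiles $f_0,f_1,\dots$ with $\|f_j-f_0\|_1\le1$, and probability weights $\theta_j$ with $\theta_0=1-\theta$, such that
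\begin{equation}\label{eq:bayes}
\sum_j\theta_j\sup f_j-\sup\sum_j\theta_jf_j\ge\chi(c)+\theta c-\eta.
\end{equation}
There are also such families with $\theta_0=0$ for which the left side is at least $\sqrt2-\eta$.
\end{lemma}
\begin{proof}
We may ignore the Lipschitz requirement. Indeed, replacing each $f(s)$ by $\eta^{-1}\int_0^\eta f(s+u)\,du$ produces Lipschitz profiles, does not increase distances or suprema, and lowers each supremum by at most $\eta/2$.

For $0\le x<x'$, put $\Delta_{x,x'}(s)=[(x'-s)_+-(x-s)_+]\one\{s\ge0\}$. This function is nonincreasing on $[0,\infty)$ and has integral $(x'^2-x^2)/2$. For the last assertion, take $f_0=0$ and $f_j(s)=\Delta_{0,\sqrt2}(s-2j)$, with $\theta_j=1/N$ for $1\le j\le N$. The left side of \eqref{eq:bayes} is then $\sqrt2(1-1/N)$.

For the first assertion, let $y$ maximize \eqref{eq:chi}, and set
\[
a=\frac1{c+y},\qquad\gamma=\frac a2+y,\qquad\omega=\frac{\gamma^2-y^2}{2-a^2},\qquad\theta=\frac{y^2}2+\omega.
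\]
Lemma~\ref{lem:profiles} gives $0<y<a/2$. Hence $\gamma<a<1$ and $0<\theta<\gamma^2<1$. Let $f_0(s)=(\gamma-s)_+$ for $s\ge0$ and $f_0(s)=-(C+s)_+$ for $s<0$, where $C$ is chosen below. With $s_j=jy/N$, define for $1\le j\le N$
\begin{align*}
\theta_j&=\frac{s_j^2-s_{j-1}^2}2,& f_j&=f_0-\frac{\Delta_{s_{j-1},s_j}}{\theta_j},\\
\theta_{N+j}&=\frac\omega N,& f_{N+j}&=f_0-\frac{\Delta_{y,\gamma}}\omega+\Delta_{0,a}(\cdot-j).
\end{align*}
Given $N$, choose $C$ so large that every jump at zero is upward. All these functions are then profiles. Each is at distance one from $f_0$; for the second group, the distance is $(2-a^2)/2+a^2/2$.

In the weighted sum, the subtracted terms add up to $\Delta_{0,\gamma}=(f_0)_+$. The added peaks are disjoint, so $\sum_j\theta_jf_j\le a/N$. On the other hand, $f_0(0)=\gamma$, $f_j(s_j)=\gamma-s_j$, and $f_{N+j}(j)=a$. As $N\to\infty$, the left side of \eqref{eq:bayes} therefore has lower limit at least
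\[
(1-\theta)\gamma+\int_0^ys(\gamma-s)\,ds+\omega a=\gamma-\frac{y^3}3+\omega(a-\gamma).
\]
Since $a-\gamma=c-(2-a^2)/(2a)$ and $1/a=c+y$, this equals
\[
\Bigl(\gamma-\frac{\gamma^2}{2a}+\frac{y^3}6\Bigr)+\theta c
=\Bigl(\frac y2+\frac{3a}8-\frac{cy^2}2-\frac{y^3}3\Bigr)+\theta c=\chi(c)+\theta c.\qedhere
\]
\end{proof}

\subsection{Transfer to valuation laws}

\begin{lemma}[Population rule]\label{lem:population}
Fix $0<\beta\le\beta_\star$ and $\eta>0$. For small $\eps$, every $\rho\in\mathcal P$ has a price law $q_\rho$ with
\[
\ell_\rho(q_\rho)\le(\beta+\eta)\sqrt{\bar r\eps},\qquad\ell_\mu(q_\rho)\le(g(\beta)+\eta)\sqrt{\bar r\eps}
\]
for all $\mu\in\HH$ such that $d_W(\mu,\rho)\le\eps'$.
\end{lemma}
\begin{proof}
If there is no such $\mu$, post an optimal price for $\rho$. Otherwise Lemma~\ref{lem:revenue} gives $\underline r-\sqrt{2\eps'}\le r_\rho^\star\le r':=\bar r+\sqrt{2\eps'}$. For $\nu\in\HH\cup\{\rho\}$, put
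\[
f_\nu(s)=\frac{r_\nu\bigl(\exp(-s\sqrt{\eps'/r'})\bigr)}{\sqrt{r'\eps'}}\quad(s\ge0),\qquad f_\nu(s)=0\quad(s<0).
\]
By \eqref{eq:log} and left-continuity of revenue, these are profiles, and $\|f_\mu-f_\rho\|_1=d_W(\mu,\rho)/\eps'$. Also $\sup f_\rho>\sqrt2$ for small $\eps$, uniformly in $\rho$. Apply Lemma~\ref{lem:upper} to $f_\rho$ with $c=\chi^{-1}(\beta)$ and error $\eta/2$. Its density lives on $s\ge0$ and so defines a price law. Both bounds follow because $r'\eps'\sim\bar r\eps$.
\end{proof}

\begin{lemma}[Square-root budgets]\label{lem:root}
If $b/\sqrt{\bar r\eps}\to\beta\in(0,\infty]$, then $G_E(b)/\sqrt{\bar r\eps}\to g(\beta)$.
\end{lemma}
\begin{proof}
Here $b'\sim b$ by \eqref{eq:seq}. Apply Lemmas~\ref{lem:population} and~\ref{lem:reduction} with a parameter slightly below $\min\{\beta,\beta_\star\}$ and with small $\eta$. Continuity of $g$ gives the upper bound.

For the lower bound, note that $\bar r>1/2$ and fix $1/2<r_1<r_2<z<\bar r$. Let $\nu([p,1])=\min\{1,r_2/p\}$ for $p\le z$, and let this tail fall linearly to zero on $[z,1]$. Then $r_\nu\le r_2$, with equality on $[r_2,z]$. The density of $\nu$ is at most $1/(1-z)$, so
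\[
\nu(I)\le\min\{1,|I|/(1-z)\}\le(1-z)^{-\alpha}|I|^\alpha,\qquad(1-z)^{-\alpha}<M.
\]
Fix a family from Lemma~\ref{lem:lower} and a point $x_0$ with $\mathrm e^{-x_0}\in(r_2,z)$. Define $\mu_j$ through its revenue curve:
\[
r_{\mu_j}(\mathrm e^{-x})=r_\nu(\mathrm e^{-x})+\sqrt{r_1\eps}\;f_j\bigl((x-x_0)\sqrt{r_1/\eps}\bigr).
\]
For small $\eps$, the perturbation is supported inside the plateau. There the proposed tail $\mathrm e^xr_{\mu_j}(\mathrm e^{-x})$ has $x$-derivative at least $\mathrm e^x(r_2-r_1-O(\sqrt\eps))>0$ almost everywhere. Thus $\mu_j$ is a probability law.

The difference $F_{\mu_j}-F_\nu$ has size $O(\sqrt\eps)$ and Lipschitz constant $O(1)$. Its $\alpha$-H\"older constant is therefore $O(\eps^{(1-\alpha)/2})$, and $\mu_j\in\HH$ for small $\eps$. By \eqref{eq:log}, $d_W(\mu_j,\mu_0)=\eps\|f_j-f_0\|_1\le\eps$.

We have $r_{\mu_j}^\star\ge r_2+\sqrt{r_1\eps}\sup f_j$ and $\sum_j\theta_jr_{\mu_j}\le r_2+\sqrt{r_1\eps}\sup\sum_j\theta_jf_j$. Lemma~\ref{lem:history}, applied to the two kinds of family, gives
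\[
\theta G_E(b)+(1-\theta)b\ge(\chi(c)+\theta c-\eta)\sqrt{r_1\eps},\qquad G_E(b)\ge(\sqrt2-\eta)\sqrt{r_1\eps}.
\]
If $\beta<\beta_\star$, use the first inequality with $c=\chi^{-1}(\beta)$; otherwise use the second. Let $\eps\to0$, and then let $\eta\to0$ and $r_1\to\bar r$. Since $\theta$ depends only on $c$, the lower limit of $G_E(b)/\sqrt{\bar r\eps}$ is at least $g(\beta)$.
\end{proof}

\section{Proof of the Frontier Below the Square-Root Scale}\label{app:small}

\subsection{The optimal discount and its worst case}

\begin{lemma}[Discount game]\label{lem:discount}\leavevmode
\begin{enumerate}
\item[(a)] For each $t\ge0$, there is a random variable $U\ge0$ with $\mathbb EU\le t$ such that $\mathbb ED(U)\le\psi(t)$ for every $D:\mathbb R\to[0,\infty)$ with $\int D\le1$ and $|D(u)-D(u')|\le|u-u'|^\alpha$.
\item[(b)] For each $t>0$, there are $H,\lambda>0$ with $H-\lambda t=\psi(t)$ such that
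\[
D_t(u)=\begin{cases}(H-\min\{\lambda u,u^\alpha\})_+,&u\ge0,\\(H-|u|^\alpha)_+,&u<0\end{cases}
\]
has integral one. For a constant $C_\alpha$, we have $H\le C_\alpha$ and $D_t(u)=0$ when $|u|\ge C_\alpha(1+t)$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $k$ attain $\psi(t)$, and put $w=(1-\sqrt{2kt})_+$ and $\tau=(1-w)/k$.

(a) Give $U$ an atom of mass $w$ at zero and density $k$ on $[0,\tau]$. Then $\mathbb EU=k\tau^2/2\le t$. Using $D(u)\ge(D(0)-|u|^\alpha)_+$ outside $[0,\tau]$, we get
\[
\int_0^\tau D\le1-\int_0^{D(0)}\bigl[y^{1/\alpha}+(y^{1/\alpha}-\tau)_+\bigr]\,dy.
\]
Since $w+k\tau=1$, it follows that
\begin{align*}
\mathbb ED(U)&\le k+\int_0^\infty\bigl(\min\{w-ky^{1/\alpha},\,1-2ky^{1/\alpha}\}\bigr)_+\,dy\\
&=k+k^{-\alpha}\int_0^w\min\Bigl\{w-x,\frac{1-x}2\Bigr\}^\alpha dx=k+k^{-\alpha}J(w)=\psi(t).
\end{align*}
The first equality is the layer-cake formula. For the second, split the integral at $x=(2w-1)_+$.

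(b) The objective defining $\psi(t)$ is continuously differentiable in $k$, with derivative one for $k\ge1/(2t)$. Hence $0<w<1$ and $t=k\tau^2/2$. Put
\[
x_1=\frac{\min\{w,1-w\}}k,\qquad x_2=\frac{\min\{w,1/2\}}k,\qquad Q=2x_2^{1+\alpha}-x_1^{1+\alpha}=\frac{(1+\alpha)J(w)}{k^{1+\alpha}}.
\]
As $dw/dk=-\tau/2$, the first-order condition reads
\begin{equation}\label{eq:foc}
\frac{\alpha}{1+\alpha}Q+\frac{\tau x_1^\alpha}2=1.
\end{equation}
Take $H=x_2^\alpha$ and $\lambda=x_1^\alpha/\tau$. If $w\le1/2$, then $x_1=x_2\le\tau$. If $w>1/2$, then $x_1=\tau<x_2$. In both cases $y/\lambda\ge y^{1/\alpha}$ on $[0,x_1^\alpha]$, and the reverse inequality holds on $(x_1^\alpha,H]$. Therefore
\[
\int D_t=\int_0^H\bigl[y^{1/\alpha}+\max\{y/\lambda,y^{1/\alpha}\}\bigr]\,dy
\]
equals the left side of \eqref{eq:foc}, which is one. Using \eqref{eq:foc} again,
\[
\psi(t)+\lambda t=k\Bigl(1+\frac Q{1+\alpha}+\frac{\tau x_1^\alpha}2\Bigr)=k(Q+\tau x_1^\alpha)=H.
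\]
The last step uses $k(x_1+\tau)=1$ if $w\le1/2$, and $2kx_2=1$ otherwise.

Finally, \eqref{eq:foc} gives $H^{1+1/\alpha}\le Q\le1+1/\alpha$ and $\psi(t)\le k(1+1/\alpha)$. In both cases $D_t$ vanishes for $|u|\ge\max\{\tau,x_2\}$, and this number is at most $1/k$. Since $\psi(t)\asymp_\alpha1/(1+t)$ by Lemma~\ref{lem:profiles}, the support bound follows.
\end{proof}

\subsection{Matching bounds for small budgets}

\begin{lemma}[Small budgets]\label{lem:small}
If $b=o(\sqrt\eps)$, then $G_E(b)\sim m\,\Gamma(b/h)$.
\end{lemma}
\begin{proof}
By Lemma~\ref{lem:profiles},
\begin{equation}\label{eq:size}
m\,\Gamma(b/h)\asymp\frac\eps{h+b}\gg\sqrt\eps\gg h+b+\delta,
\end{equation}
so additive errors of order $\sqrt\eps$ are negligible. The same lemma shows that multiplying the argument of $\psi$ or $\Gamma$ by $1+o(1)$ changes the value by a factor $1+o(1)$, uniformly.

\medskip\noindent\emph{Upper bound.}
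We verify the hypotheses of Lemma~\ref{lem:reduction}. If no $\nu\in\HH$ has $d_K(\rho,\nu)\le\delta$, use Lemma~\ref{lem:population} with $\beta=\beta_\star$ and $\eta=1$. The regret in (ii) is then $O(\sqrt\eps)$.

Otherwise fix such a $\nu$. Let $z$ be optimal for $\rho$, and put $S=\rho([z,1])$. Then
\begin{equation}\label{eq:zS}
zS\ge\underline r-\delta>0,\qquad S\le\min\{1,T(z)+\delta\}.
\end{equation}
Take $U$ from Lemma~\ref{lem:discount}(a) with $t=b'/(Sh)$, and post $(z-hU)_+$. The regret under $\rho$ is at most $Sh\,\mathbb EU\le b'$, which is (i).

Let $\mu\in\HH$ satisfy $d_W(\mu,\rho)\le\eps'$, and put $\Delta=(|F_\mu-F_\nu|-\delta)_+$. The increments of both $F_\mu$ and $F_\nu$ over an interval of length $u$ lie in $[0,Mu^\alpha]$. Hence $\Delta$ has $\alpha$-H\"older constant at most $M$. Also $\Delta\le|F_\mu-F_\rho|$, so $\int\Delta\le\eps'$. Lemma~\ref{lem:discount}(a) thus applies to $D(u)=\eps\Delta(z-hu)/(\eps'm)$. Since $r_\rho(p)-r_\mu(p)\le p\Delta(p)+2\delta$, \eqref{eq:compare} gives
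\begin{equation}\label{eq:smallupper}
\ell_\mu(q_\rho)\le\sqrt{2\eps'}+b'+2\delta+\frac{\eps'}\eps\,m\,z\,\psi\Bigl(\frac{b'}{Sh}\Bigr).
\end{equation}

Let $z'$ be the point of $[\bar r,\bar p]$ nearest to $z$. By \eqref{eq:zS}, $zT(z)\ge\underline r-2\delta$, so $z\le z'+o(1)$. Also $S\le T(z')+\delta$, and $T(z')\ge T(\bar p)>0$. Hence $z\psi(b'/(Sh))\le(1+o(1))\Gamma(b'/h)$, uniformly in $\rho$. Finally, $\Gamma(b'/h)\sim\Gamma(b/h)$ because $b-b'=o(b+h)$. This follows from continuity along subsequences where $b/h$ is bounded, and from $b'\sim b$ along those where $b/h\to\infty$. Thus \eqref{eq:smallupper} gives (ii) with $W_0=(1+o(1))m\Gamma(b/h)$.

\medskip\noindent\emph{Lower bound.}
Passing to a subsequence, assume that a maximizer in the definition of $\Gamma(b/h)$ converges to some $z_0$. Fix $\eta\in(0,1)$. Choose $z\in[\bar r,\bar p)$ with $(1-\eta)z_0\le z\le z_0$. Then choose $S\in[(1-\eta)T(z),T(z))$ so close to $T(z)$ that
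\begin{equation}\label{eq:gap}
zS>\underline r,\qquad z-\Bigl(\frac{1-S}M\Bigr)^{1/\alpha}>M^{-1/\alpha}.
\end{equation}
Both inequalities hold at $S=T(z)$. Indeed, the second left side then equals $1-M^{-1/\alpha}[S^{1/\alpha}+(1-S)^{1/\alpha}]$, which is at least $\bar r>M^{-1/\alpha}$. The numbers $z$ and $S$ do not depend on $\eps$. With $t=b/(Sh)$, Lemma~\ref{lem:profiles} gives
\begin{equation}\label{eq:near}
z\psi(t)\ge\bigl((1-\eta)^2-o(1)\bigr)\Gamma(b/h).
\end{equation}

Take $H,\lambda,D_t$ from Lemma~\ref{lem:discount}(b), and set
\[
\Delta(p)=(1-\eta)m\,D_t\Bigl(\frac{z-p}h\Bigr),\quad H'=(1-\eta)mH,\quad\lambda'=(1-\eta)\frac{m\lambda}h,\quad u_0=C_\alpha h(1+t).
\]
Then $H'\to0$ and $u_0=O(h+b)$. Build laws $\mu_0$ and $\mu_1$ from three parts. Both have a low part with distribution function $\min\{Mp^\alpha,1-S-H'\}$, and mass $S$ uniform on $[z,1]$. The remaining mass $H'$ is the measure $-d\Delta$ on $[z,z+u_0]$ for $\mu_0$, and $d\Delta$ on $[z-u_0,z]$ for $\mu_1$. Thus $F_{\mu_1}-F_{\mu_0}=\Delta$ and $d_W(\mu_0,\mu_1)=(1-\eta)\eps$.

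We check that both laws lie in $\HH$ for small $\eps$. The low part alone obeys the interval bound. By \eqref{eq:gap}, an interval meeting both the low part and another part has length at least $M^{-1/\alpha}$, so it obeys the bound trivially. Any other interval, of length $u$, has mass at most
\[
S\min\{1,u/(1-z)\}+\min\{(1-\eta)Mu^\alpha,H'\}.
\]
For $u$ below a fixed $u_1>0$, the first term is at most $\eta Mu^\alpha$. For $u\ge u_1$, it is at most $(S/T(z))Mu^\alpha$, while $H'\le(1-S/T(z))Mu_1^\alpha$ for small $\eps$. In both ranges the sum is at most $Mu^\alpha$.

We have $r_{\mu_0}^\star\ge z(S+H')$ and $r_{\mu_1}^\star\ge z(S+H')-u_0$. For $p\ge z$, the inequality $z>1/2$ gives $r_{\mu_1}(p)\le zS$, so $\ell_{\mu_1}(p)\ge zH'-u_0$. For $p=z-u\le z$, we have $r_{\mu_0}(p)\le\max\{\underline r,p(S+H')\}\le z(S+H')$. For small $\eps$, therefore,
\[
\ell_{\mu_0}(p)\ge S\min\{u,u_0\},\qquad
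\ell_{\mu_1}(p)\ge p\Delta(p)-u_0\ge z\bigl(H'-\lambda'\min\{u,u_0\}\bigr)-2u_0.
\]
The last step uses $\Delta(z-u)\ge H'-\lambda'u$ and $\Delta(z-u)=0$ for $u\ge u_0$. Hence, at every price,
\[
\ell_{\mu_1}(p)+\frac{z\lambda'}S\,\ell_{\mu_0}(p)\ge zH'-2u_0.
\]
Lemma~\ref{lem:history} yields
\[
G_E(b)\ge z(H'-\lambda'b/S)-2u_0=(1-\eta)\,m\,z\,\psi(t)-2u_0.
\]
Combine this with \eqref{eq:size} and \eqref{eq:near}, and let $\eta\to0$.
\end{proof}

\section{Proofs of the Main Statements}\label{app:assembly}

\begin{proof}[Proof of Proposition~\ref{prop:unequal} and Theorem~\ref{thm:main}]
It suffices to treat subsequences along which $b/\sqrt{\bar r\eps}\to\beta\in[0,\infty]$ and $b$ stays on one side of $b_\circ$. Note that $h\ll b_\circ\ll\sqrt\eps$. If $\beta>0$, apply Lemma~\ref{lem:root}. If $\beta=0$, Lemma~\ref{lem:small} gives $G_E(b)\sim m\Gamma(b/h)$. This is $\Psi(\eps,b)$ when $b\le b_\circ$. When $b>b_\circ$, Lemma~\ref{lem:profiles} shows that both $m\Gamma(b/h)$ and $\Psi(\eps,b)$ are asymptotic to $\bar r\eps/(2b)$. This proves the proposition.

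With $\eps_K=\eps$, every sequence having $\eps\to0$ and $b\ge2\eps$ satisfies \eqref{eq:seq}, because $\eps=o(h)$. Convergence along all such sequences is the uniform convergence claimed in the theorem.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:access}]
Regret never exceeds one, so $W_E^\star=G_E(1)\sim\sqrt{2\bar r\eps}$. Along a subsequence with $b/\sqrt{\bar r\eps}\to\beta$, the ratio $G_E(b)/W_E^\star$ tends to $g(\beta)/\sqrt2$ if $\beta>0$. It tends to infinity if $\beta=0$, by \eqref{eq:size}. Lemma~\ref{lem:profiles} shows that the limit is one exactly when $\beta\ge\beta_\star$. For the last claim, take $b=b_E^W+2\eps$, at which $G_E(b)=W_E^\star$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:density}]
Apply Lemmas~\ref{lem:population} and~\ref{lem:reduction} with $\alpha=1$, $M=B$, $\beta=\beta_\star$, and $b=1$. Since $\bar r=1-1/B$, this gives the bound on $W_E^\star$. Subtract it from \eqref{eq:feng}. The difference is positive because $C_B^2>B/2\ge2(1-1/B)$ for $B\ge2$.
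\end{proof}

\end{document}
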